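# √d CAN REPLACE √M: ROUND COMPLEXITY OF NONCONVEX FEDERATED LEARNING UNDER MEAN-SQUARE SECOND-ORDER HETEROGENEITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many communication rounds $M$ clients need to find an $\varepsilon$-stationary point of an $L$-smooth nonconvex average on $\mathbb R^d$, when their second-order heterogeneity is at most $\delta$ in mean square. Let $\Delta$ be the initial gap and $Q=\delta\Delta/\varepsilon^2\ge1$. Under this assumption, the analysis of SABER gives $O(\sqrt M\,Q)$ rounds. We show that for $d\le M$, $O(\sqrt d\,Q)$ rounds suffice, with the same order of client contacts. We then prove a lower bound for all randomized methods that make $N$ value-and-gradient calls per round and send unrestricted messages. The optimal number of rounds is
$$\Theta\Big(Q\min\Big\{\sqrt M,\sqrt{d/\log N}\Big\}\Big),$$
provided that $M\ge2$, $Q$ exceeds an absolute constant, $L/\delta\ge2Q\min\{M,d\}^{3/2}$, and $25(M+L/\delta)^2\le N\le e^{cd}$ for an absolute $c>0$.

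## 1 INTRODUCTION

Federated learning trains a model by solving
$$\min_{\mathbf w\in\mathbb R^d} f(\mathbf w)\stackrel{\text{def}}{=}\frac1M\sum_{m=1}^M f_m(\mathbf w),$$
where only client $m$ can evaluate $f_m$. If the clients have similar curvature, one of them can stand in for the others over a long local run. SABER (Mishchenko et al., 2024) builds on this idea. A sampled client solves a corrected proximal subproblem, and the full gradient is refreshed with probability $p$. The method needs $O(Q/\sqrt p)$ iterations, a count in which the smoothness of $f$ does not appear.

That analysis uses heterogeneity in two ways. Its Lemma 2 samples a client independently of the points being compared, so a mean-square bound is enough. Its Lemmas 1 and 3 compare $f_m$ with $f$ at a point *computed by client $m$*, which calls for a bound on that particular client. A mean-square bound $\delta$ supplies one only with constant $\sqrt M\delta$. Under the mean-square assumption, the argument therefore gives $O(\sqrt M Q)$ rounds, however often the gradient is refreshed.

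One cannot avoid this by selecting a good client. Even for $d=1$, let the functions $f_m''$ be bumps of height $\sqrt M\delta$ with disjoint supports. The mean-square heterogeneity is at most $\delta$, yet every client deviates from the average by order $\sqrt M\delta$ somewhere. What matters is whether a client can keep away from the places where it is unrepresentative, without knowing where they are. We show that the answer depends on the dimension.

**Contributions.**

- **Upper bounds.** A local solver whose drift correction performs a random walk gives $O(1+\sqrt d\,Q)$ rounds, for every $M$ and $L$ (Theorem 1). For $d\le M$ and $Q\ge1$, this is possible with stateless clients, messages of $O(d)$ numbers and $O(M+\sqrt M Q)$ contacts, which is the contact count of SABER at $p=1/M$ (Theorem 2).
- **Lower bound.** For $2\le G\le M$ and $Q$ above a constant, dimension $O(G\log(GNQ))$ is enough to force $\Omega(\sqrt G\,Q)$ rounds on every randomized method with $N$ oracle calls per round, even with full participation. The instance needs $L\ge G(Q+\sqrt G)\delta$ (Theorem 3).
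- **Tightness.** In the range stated in the abstract, the bounds match up to absolute constants, including the factor $\sqrt{\log N}$ (Corollary 1).

The required $L$ grows with $Q$. Our lower bound thus limits guarantees that, like SABER's, do not depend on $L$. It does not determine the complexity for fixed $L$ as $\varepsilon\to0$.

## 2 RELATED WORK

**Second-order heterogeneity.** Khaled & Jin (2023) and Lin et al. (2023) use the mean-square condition for strongly convex problems. Jiang et al. (2024) bound the number of rounds by the mean-square constant for convex clients, but by the worst-client constant for nonconvex ones. The same division appears in the analysis of SCAFFOLD by Tovmasyan et al. (2026). Jiang et al. (2025) combine the mean-square condition with a separate bound for a delegate client, which can be of order $\sqrt M\delta$. Luo et al. (2025) obtain a nonconvex rate under the mean-square condition that depends on smoothness and weak convexity. We know of no earlier nonconvex round bound under this condition that is free of $M$, of $L$, and of such additional constants.

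**Lower bounds.** The closest result is the $\Omega(Q)$ round bound of Patel et al. (2022) for zero-respecting methods. It combines the chain of Carmon et al. (2020) with the splitting of Arjevani & Shamir (2015), and its dimension grows linearly with the number of rounds. Wang (2026) treats zero-respecting methods on strongly convex quadratics with capped participation. Peng et al. (2026) prove a $\sqrt M$ factor for nonconvex finite sums, counting individual oracle calls rather than rounds.

**Origins of the techniques.** Noise is added to gradient differences in private optimization (Arora et al., 2023; Murata & Suzuki, 2023). Comparing noisy trajectories in relative entropy is familiar from generalization bounds (Pensia et al., 2018). We use these tools to make a client's trajectory resemble one that does not depend on the client.

Our lower bound uses product links and random rotations in the style of Carmon et al. (2020). Its first link is inspired by tracing attacks (Dwork et al., 2015), where an accurate high-dimensional estimate identifies the data behind it. A clock coordinate is a known device in lower bounds for local search (Zhang, 2006).

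## 3 SETTING

Throughout, $M\ge2$, the parameters $L,\delta,\Delta,\varepsilon$ are positive, and $Q\stackrel{\text{def}}{=}\delta\Delta/\varepsilon^2$. Each $f_m$ is differentiable, and $h_m\stackrel{\text{def}}{=}f_m-f$. Logarithms are natural, and $O(\cdot)$ hides only absolute constants.

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz, and $f(\mathbf 0)-\inf f\le\Delta$.

**Assumption 2.** For all $\mathbf w,\mathbf y\in\mathbb R^d$,
$$\frac1M\sum_{m=1}^M\|\nabla h_m(\mathbf y)-\nabla h_m(\mathbf w)\|^2\le\delta^2\|\mathbf y-\mathbf w\|^2.\tag{1}$$

**Methods.** At the start of a round, the server may send the entire history to every client. It also divides a budget of $N$ oracle calls among the clients. Client $m$ queries $(f_m,\nabla f_m)$ at adaptively chosen points and may report everything it has seen. Query points and the final output are arbitrary measurable functions of the available information and of a shared random seed.

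A point is $\varepsilon$-stationary if $\|\nabla f(\mathbf w)\|\le\varepsilon$. Let $R_*$ be the least number of rounds in which some method outputs such a point with probability at least $2/3$ on every instance satisfying Assumptions 1 and 2. A *contact* is one exchange between the server and one client.

## 4 UPPER BOUNDS

### 4.1 A RANDOMIZED LOCAL SOLVER

**Algorithm 1 (local walk of client $m$).** The inputs are a point $\mathbf w$, a gradient estimate $\mathbf v$, a length $r$, and a noise level $\sigma$. Set $n=\lceil4Lr/\varepsilon\rceil$, $\mathbf y_0=\mathbf w$ and $\mathbf g_0=\mathbf v$. For $i=0,\dots,n-1$, return $\mathbf y_i$ if $\|\mathbf g_i\|\le3\varepsilon/8$. Otherwise set
$$\mathbf y_{i+1}=\mathbf y_i-\frac rn\frac{\mathbf g_i}{\|\mathbf g_i\|},\qquad \mathbf g_{i+1}=\mathbf g_i+\nabla f_m(\mathbf y_{i+1})-\nabla f_m(\mathbf y_i)+\boldsymbol\zeta_{i+1},$$
with independent $\boldsymbol\zeta_{i+1}\sim\mathcal N(0,\sigma^2I)$. If the loop finishes, return $\mathbf y_n$.

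The returned point $\mathbf y$ always satisfies $\|\mathbf y-\mathbf w\|\le r$. We say that the walk *succeeds* if
$$\|\nabla f(\mathbf y)\|\le\varepsilon/2\qquad\text{or}\qquad f(\mathbf y)\le f(\mathbf w)-\varepsilon r/8.\tag{2}$$

Because the noise accumulates in $\mathbf g_i$, each increment only has to mask the change of $\nabla h_m$ over one step. This is why the guarantee below does not depend on $L$.

**Lemma 1.** Let Assumptions 1 and 2 hold.

(a) Let $\kappa>0$ and $\|\mathbf v-\nabla f(\mathbf w)\|\le\varepsilon/16$. Set
$$r=\frac{\varepsilon}{16\delta}\sqrt{\frac\kappa d},\qquad\sigma^2=\frac{\varepsilon^2}{512nd}.$$
The walk of a uniformly sampled client succeeds with probability at least $e^{-2\kappa}/4$.

(b) If $\mathbf v=\nabla f(\mathbf w)$, $r=\varepsilon/(8\sqrt M\delta)$ and $\sigma=0$, the walk of every client succeeds.

### 4.2 FULL PARTICIPATION

**Algorithm 2.** Start from $\mathbf w=\mathbf 0$ and collect $f(\mathbf w)$ and $\nabla f(\mathbf w)$. Then repeat two rounds.

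1. Run $J$ independent walks from $(\mathbf w,\nabla f(\mathbf w))$, each on a uniformly sampled client.
2. Collect $f$ and $\nabla f$ at the returned points. If one is $\varepsilon$-stationary, output it. Otherwise, move to the point of least value among them and $\mathbf w$.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $0<\kappa\le d$. With the parameters of Lemma 1(a) and $J=\lceil4e^{2\kappa}\rceil$, Algorithm 2 finds an $\varepsilon$-stationary point with probability at least $2/3$ within
$$O\big(1+Q\sqrt{d/\kappa}\big)$$
rounds. With the parameters of Lemma 1(b) and $J=1$, it needs $O(1+\sqrt MQ)$ rounds. In both cases it makes at most $J(M+L/\delta)$ calls per round.

The second rate is the known one. We include it to account for its oracle calls.

### 4.3 CLIENT SAMPLING

We now combine the walk with the recursive gradient estimator used by SABER. A *cohort* $\mathcal B$ consists of $b$ independent uniformly sampled clients.

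**Algorithm 3.** Use the parameters of Lemma 1(a) with $\kappa=1$, and set
$$K=\big\lceil\sqrt d\min\{\sqrt M,Q\}\big\rceil,\qquad b=\lceil5760K/d\rceil.$$
The server keeps an anchor, initially $\mathbf 0$, together with its exact value and gradient. An epoch starts with $\mathbf w_0$ equal to the anchor and $\mathbf v_0=\nabla f(\mathbf w_0)$. For $k=0,\dots,K-1$:

1. A uniformly sampled client walks from $(\mathbf w_k,\mathbf v_k)$ and returns $\mathbf y$.
2. A fresh cohort computes
$$\hat{\mathbf g}=\mathbf v_k+\frac1b\sum_{j\in\mathcal B}\big(\nabla f_j(\mathbf y)-\nabla f_j(\mathbf w_k)\big),$$
$$\hat D=\frac1b\sum_{j\in\mathcal B}\big(f_j(\mathbf y)-f_j(\mathbf w_k)+\langle\mathbf v_k-\nabla f_j(\mathbf w_k),\mathbf y-\mathbf w_k\rangle\big).$$
3. If $\|\hat{\mathbf g}\|\le3\varepsilon/4$, end the epoch with candidate $\mathbf y$.
4. Otherwise, if $\hat D\le-\varepsilon r/16$, accept the move: set $\mathbf w_{k+1}=\mathbf y$, and compute $\mathbf v_{k+1}$ by the formula for $\hat{\mathbf g}$ with another fresh cohort. If the move is not accepted, keep $(\mathbf w_k,\mathbf v_k)$.

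If the loop finishes, the candidate is $\mathbf w_K$. All clients evaluate the candidate. The server outputs it if it is $\varepsilon$-stationary, and makes it the anchor if its value is lower than the anchor's.

**Theorem 2.** Let Assumptions 1 and 2 hold, with $d\le M$ and $Q\ge1$. With probability at least $2/3$, Algorithm 3 finds an $\varepsilon$-stationary point within $O(\sqrt d\,Q)$ rounds and $O(M+\sqrt M\,Q)$ contacts. Each message has $O(d)$ numbers, and clients keep no state between contacts.

## 5 LOWER BOUND

### 5.1 THE HARD INSTANCE

The instance has $T$ stages, and each stage leads to a hidden direction $\mathbf u_t$. In a stage, a client first sees a direction with a private error of order $1/\sqrt G$. A term shared by all clients detects that error and turns it into an error of constant size. The larger error then removes the link to $\mathbf u_t$ from that client's function. A clock coordinate lets us reuse the same four blocks of variables for all stages.

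**Groups.** Fix an integer $2\le G\le M$. Divide the clients into $G$ groups whose sizes differ by at most one. The fraction $\pi_j$ of clients in group $j$ satisfies $\pi_j\le\min\{2/G,2/3\}$. Set
$$\beta=\frac14,\qquad\alpha=\frac1{4\sqrt G}.$$

**Scalar functions.** Fix nondecreasing $C^\infty$ functions with the following properties.

- $S=0$ on $(-\infty,0]$ and $S=1$ on $[1,\infty)$.
- $\Phi=0$ on $(-\infty,-3]$, $\Phi'=30$ on $[-2,10]$, and $\Phi$ is constant on $[11,\infty)$.
- $\psi(s)=s$ on $[-13,13]$, $|\psi|\le16$, and $\psi'$ has compact support.

Let $\Psi(s)=S(s-7)$ and $\Gamma(s)=S(s-8)$. For $X\in\mathbb R^G$, define the gates
$$\theta_j(X)=S(X_j-3)\Big(1-S\Big(\sum_{i\ne j}(X_i-1)_+^3\Big)\Big).$$
The support of $\theta_j$ lies in $\{X_j\ge3,\ X_i\le2\text{ for }i\ne j\}$, so the supports are disjoint. Where the inner sum is at most $1$, its gradient has norm at most $3$ and its Hessian has norm at most $6$. Hence $\theta_j$ is $C^2$, and its first two derivatives are bounded independently of $G$.

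**Stages.** Write $\mathbf w=(\mathbf x,z)\in\mathbb R^{d-1}\times\mathbb R$. Choose four disjoint coordinate blocks of $\mathbf x$, each of size $D=\lfloor(d-1)/4\rfloor$, and assume $D\ge2G+3$. For $t=1,\dots,T$, independently draw a uniformly random orthonormal frame
$$\mathbf a_t,\ \mathbf b_t,\ \mathbf u_t,\ (\mathbf a_{t,j})_{j=1}^G,\ (\mathbf b_{t,j})_{j=1}^G$$
in block $t\bmod4$. Vectors from any four consecutive frames are orthonormal. Set $U_0=9$ and $U_t=\langle\mathbf u_t,\mathbf x\rangle$. Suppressing the index $t$, write
$$A=\langle\mathbf a_t,\mathbf x\rangle,\quad B=\langle\mathbf b_t,\mathbf x\rangle,\quad X_j=\frac{\langle\mathbf a_{t,j},\mathbf x\rangle}\alpha,\quad Y_j=\frac{\langle\mathbf b_{t,j},\mathbf x\rangle}\beta.$$
Stage $t$ of group $j$ has four links:
$$\begin{aligned}\ell_{t,j}(\mathbf x)={}&\Psi(U_{t-1})\,\Phi\big(A+\alpha^2\psi(X_j)\big)&&\text{(seed)}\\
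&+\Psi\Big(A+\alpha^2\sum_i\theta_i(X)\psi(X_i)\Big)\,\Phi\Big(B+\beta^2\sum_i\theta_i(X)\psi(Y_i)\Big)&&\text{(amplifier)}\\
&+(1-\theta_j(Y))\,\Psi(B)\,\Phi(U_t)&&\text{(exit)}\\
&+\Psi(U_t)\,\Phi(U_{t-1}).&&\text{(return)}\end{aligned}$$
Every shift added to $A$ or $B$ has absolute value at most $1$. Also, $0\le\ell_{t,j}\le4\|\Phi\|_\infty$.

**Clock.** Let $\lambda_0(z)=1-S(z)$. For $1\le t\le T$, let
$$\lambda_t(z)=S(z-t+1)-S(z-t),\qquad\omega_t(z)=S(z-t+2)-S(z-t).$$
On $[t-1,t]$ we have $\lambda_{t-1}+\lambda_t=1$ and $\omega_t=1$. On that interval, all other $\lambda_s$, and all $\omega_s$ with $|s-t|\ge2$, vanish together with their derivatives.

Define
$$E_j(\mathbf x,z)=2\gamma z\sum_{t=1}^T\lambda_t(z)\Gamma(U_t)+\sum_{t=1}^T\omega_t(z)\ell_{t,j}(\mathbf x)\ \ge0,$$
$$F_j(\mathbf x,z)=\frac12\|\mathbf x\|^2+\gamma z\big(1-2\lambda_0(z)\big)-\chi(\mathbf x)E_j(\mathbf x,z).\tag{3}$$
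Here $\gamma=2+12\|S'\|_\infty\|\Phi\|_\infty$ and $\chi(\mathbf x)=1-S(\|\mathbf x\|-\rho)$. The radius $\rho\ge20$ is an absolute constant chosen in Appendix A.5. Every client in group $j$ holds $F_j$, so the objective is $F=\sum_j\pi_jF_j$.

### 5.2 PROPERTIES AND MAIN RESULT

The first two lemmas hold for every realization of the frames.

**Lemma 2.** There is an absolute constant $C_0\ge1$ such that the instance satisfies (1) with constant $C_0/\sqrt G$, each $F_j$ has a $C_0(T+G)$-Lipschitz gradient, and $F(\mathbf 0)-\inf F\le C_0T$.

**Lemma 3.** If $\|\nabla F(\mathbf x,z)\|\le1$, then $\|\mathbf x\|\le\rho$ and $U_T>8$.

Finding a stationary point thus requires finding $\mathbf u_T$. A round, however, reveals at most one stage.

**Lemma 4.** Suppose $d\ge C_1G\log(GNT)$ for a sufficiently large absolute constant $C_1$. Consider any method with at most $T-1$ rounds and $N$ calls per round. The probability, over the frames and the seed, that its output satisfies both $\|\mathbf x\|\le\rho$ and $U_T>8$ is at most $1/10$.

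**Theorem 3.** There are absolute constants $c,C>0$ with the following property. Let $2\le G\le M$ be an integer, and suppose
$$Q\ge C,\qquad d\ge CG\log(GNQ),\qquad L\ge G(Q+\sqrt G)\,\delta.$$
For every method with $N$ calls per round and fewer than $c\sqrt G\,Q$ rounds, there is an instance satisfying Assumptions 1 and 2 on which its output is $\varepsilon$-stationary with probability at most $1/10$.

**Corollary 1.** There is an absolute constant $C'$ such that, whenever
$$Q\ge C',\qquad L\ge2\min\{M,d\}^{3/2}Q\,\delta,\qquad25(M+L/\delta)^2\le N\le e^{d/C'},$$
we have
$$R_*=\Theta\left(\frac{\delta\Delta}{\varepsilon^2}\min\left\{\sqrt M,\sqrt{\frac d{\log N}}\right\}\right).$$

## 6 CONCLUSION

In the range of Corollary 1, the $\sqrt M Q$ round count of SABER is optimal under mean-square heterogeneity exactly when $d=\Omega(M\log N)$. In that case, contacting all clients in every round saves at most a constant factor. In lower dimension, a randomized local solver replaces $\sqrt M$ by $\sqrt{d/\log N}$, and no method in our model does better.

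We have not determined the dependence on $d$ for small $L/\delta$. Our lower bound also does not cover an oracle that returns global minimizers of nonconvex local subproblems, since such an oracle can be stronger than $N$ gradient calls.

## REFERENCES

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, and E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023.

K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.

X. Jiang, A. Rodomanov, and S. Stich. Federated optimization with doubly regularized drift correction. ICML, 2024.

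X. Jiang, A. Rodomanov, and S. Stich. Non-convex federated optimization under cost-aware client selection. arXiv:2512.05327, 2025.

A. Khaled and C. Jin. Faster federated optimization under second-order similarity. ICLR, 2023.

D. Lin, Y. Han, H. Ye, and Z. Zhang. Stochastic distributed optimization under average second-order similarity: Algorithms and analysis. NeurIPS, 2023.

R. Luo, S. Stich, S. Horváth, and M. Takáč. Revisiting LocalSGD and SCAFFOLD: Improved rates and missing analysis. AISTATS, 2025.

K. Mishchenko, R. Li, H. Fan, and S. Venieris. Federated learning under second-order data heterogeneity. OpenReview manuscript, 2024.

T. Murata and T. Suzuki. DIFF2: Differential private optimization via gradient differences for nonconvex distributed learning. ICML, 2023.

K. K. Patel, L. Wang, B. Woodworth, B. Bullins, and N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. NeurIPS, 2022.

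Y. Peng, Z. Tang, and W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

A. Pensia, V. Jog, and P.-L. Loh. Generalization error bounds for noisy, iterative algorithms. ISIT, 2018.

Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richtárik, and S. Stich. SCAFFOLD under Hessian similarity: Sharp convergence rates. arXiv:2610.35663, 2026.

R. Wang. Hessian-similar optimization with capped participation: Lower bounds and virtual masters. arXiv:2610.33835, 2026.

S. Zhang. New upper and lower bounds for randomized and quantum local search. STOC, 2006.

## A THEORY

### A.1 PROOF OF LEMMA 1

*Proof.* We first show that a trajectory succeeds whenever
$$\|\mathbf g_i-\nabla f(\mathbf y_i)\|\le\varepsilon/8\quad\text{at all visited indices }i.\tag{4}$$
If the walk returns early, then $\|\nabla f(\mathbf y_i)\|\le3\varepsilon/8+\varepsilon/8=\varepsilon/2$. Otherwise, every step has $\langle\nabla f(\mathbf y_i),\mathbf g_i\rangle/\|\mathbf g_i\|\ge\varepsilon/4$. Since $r/n\le\varepsilon/(4L)$, smoothness gives
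$$f(\mathbf y_{i+1})-f(\mathbf y_i)\le-\frac{\varepsilon r}{4n}+\frac{Lr^2}{2n^2}\le-\frac{\varepsilon r}{8n}.$$
Summing over $i$ yields (2).

In case (b), the recursion telescopes, and
$$\|\mathbf g_i-\nabla f(\mathbf y_i)\|=\|\nabla h_m(\mathbf y_i)-\nabla h_m(\mathbf w)\|\overset{(1)}{\le}\sqrt M\delta r=\varepsilon/8.$$
This proves (b).

For (a), let $P_m$ be the law of the trajectory $(\mathbf y_i,\mathbf g_i)_{i\le n}$ of client $m$, frozen after an early return. Let $P$ be the corresponding law with $f$ in place of $f_m$. Let $\mathcal E$ be the set of trajectories whose returned point satisfies (2).

Under $P$, at every visited index,
$$\mathbf g_i-\nabla f(\mathbf y_i)=\mathbf v-\nabla f(\mathbf w)+\sum_{l\le i}\boldsymbol\zeta_l.$$
Doob's maximal inequality gives
$$\Pr\Big(\max_{i\le n}\Big\|\sum_{l\le i}\boldsymbol\zeta_l\Big\|>\frac\varepsilon{16}\Big)\le\frac{256\,nd\sigma^2}{\varepsilon^2}=\frac12.$$
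Thus (4) holds with probability at least $1/2$, and $P(\mathcal E)\ge1/2$.

Now fix a history up to index $i$ at which the walk continues. The point $\mathbf y_{i+1}$ is the same under $P$ and $P_m$. The conditional laws of $\mathbf g_{i+1}$ are Gaussian with covariance $\sigma^2I$, and their means differ by $\nabla h_m(\mathbf y_{i+1})-\nabla h_m(\mathbf y_i)$. Frozen steps contribute nothing. By the chain rule for relative entropy,
$$\mathrm{KL}(P\,\|\,P_m)=\frac1{2\sigma^2}\sum_{i<n}\mathbb E_P\big[\|\nabla h_m(\mathbf y_{i+1})-\nabla h_m(\mathbf y_i)\|^2\big].$$
The expectation is under $P$, which does not depend on $m$. We can therefore average over $m$ inside it. With $\bar P=\frac1M\sum_mP_m$, convexity of relative entropy gives
$$\mathrm{KL}(P\,\|\,\bar P)\overset{(1)}{\le}\frac{n\delta^2(r/n)^2}{2\sigma^2}=\frac{256\,d\delta^2r^2}{\varepsilon^2}=\kappa.$$
Applying data processing to the indicator of $\mathcal E$, we obtain
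$$\kappa\ge P(\mathcal E)\log\frac1{\bar P(\mathcal E)}-\log2\ge\frac12\log\frac1{\bar P(\mathcal E)}-\log2.$$
Hence $\bar P(\mathcal E)\ge e^{-2\kappa}/4$. □

### A.2 PROOF OF THEOREM 1

*Proof.* With either choice of parameters, Lemma 1 shows that each walk succeeds with probability at least $1/J$. Given the past, an iteration therefore contains a successful walk with probability at least $1-1/e>1/2$.

Such an iteration either terminates or lowers $f(\mathbf w)$ by at least $\varepsilon r/8$. No iteration raises $f(\mathbf w)$. The expected number of iterations is thus at most $2(1+8\Delta/(\varepsilon r))$. The quantity $8\Delta/(\varepsilon r)$ equals $128Q\sqrt{d/\kappa}$ in case (a) and $64\sqrt MQ$ in case (b). Markov's inequality gives the round bounds.

A walk makes at most $n+1\le4Lr/\varepsilon+2\le L/\delta+M$ calls. An evaluation round makes at most $JM$ calls. □

### A.3 PROOF OF THEOREM 2

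*Proof.* Condition on the start of an epoch. Let $\mathbf e_k=\mathbf v_k-\nabla f(\mathbf w_k)$, frozen if the epoch ends early. The cohort that updates $\mathbf v_k$ is sampled after the move is accepted. Hence $(\mathbf e_k)$ is a martingale, with
$$\mathbf e_0=\mathbf 0,\qquad\mathbb E\big[\|\mathbf e_{k+1}-\mathbf e_k\|^2\big]\overset{(1)}{\le}\delta^2r^2/b.$$

Write the errors of the two tests as
$$\hat{\mathbf g}-\nabla f(\mathbf y)=\mathbf e_k+\boldsymbol\xi_k,\qquad\hat D-\big(f(\mathbf y)-f(\mathbf w_k)\big)=\langle\mathbf e_k,\mathbf y-\mathbf w_k\rangle+\xi_k'.$$
Here $\boldsymbol\xi_k$ is the cohort average of $\nabla h_j(\mathbf y)-\nabla h_j(\mathbf w_k)$, and $\xi'_k$ is the cohort average of
$$\int_0^1\big\langle\nabla h_j(\mathbf w_k+\tau(\mathbf y-\mathbf w_k))-\nabla h_j(\mathbf w_k),\,\mathbf y-\mathbf w_k\big\rangle\,d\tau.$$
The test cohort is sampled after $\mathbf y$, so both averages are conditionally centered. By (1), their second moments are at most $\delta^2r^2/b$ and $\delta^2r^4/b$, respectively.

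Let $\mathcal G$ be the event that $\|\mathbf e_k\|$, $\|\boldsymbol\xi_k\|$ and $|\xi_k'|/r$ are at most $\varepsilon/64$ throughout the epoch. Doob's inequality for the first quantity, and Chebyshev's inequality with a union bound for the other two, give
$$\Pr(\mathcal G^c)\le3\cdot\frac{64^2K\delta^2r^2}{b\varepsilon^2}=\frac{48K}{db}\le\frac1{120}.$$
On $\mathcal G$, the test errors are at most $\varepsilon/32$ and $\varepsilon r/32$. This has three consequences:

- An early candidate is $\varepsilon$-stationary.
- Every accepted move lowers $f$ by at least $\varepsilon r/32$.
- Every successful walk leads to an early candidate or an accepted move.

Let $I_k=1$ if the epoch has already ended, or $\|\mathbf e_k\|>\varepsilon/16$, or walk $k$ succeeds. Otherwise let $I_k=0$. Lemma 1 gives $\mathbb E[I_k]\ge e^{-2}/4\ge1/30$. Since $\sum_kI_k\le K$, it follows that
$$\Pr\Big(\sum_kI_k\ge K/60\Big)\ge1/60.$$
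With probability at least $1/120$, this event and $\mathcal G$ both occur. The epoch then terminates the method or lowers the anchor value by at least $K\varepsilon r/1920$.

The anchor value never increases. The expected number of epochs is therefore
$$O\big(1+\sqrt d\,Q/K\big)=O\big(1+Q/\sqrt M\big).$$
An epoch takes $O(K)$ rounds and $O(M+Kb)$ contacts. We have $K\le2\sqrt d\min\{\sqrt M,Q\}$ and $d\le M$, so $Kb=O(K+K^2/d)=O(M)$. Markov's inequality for the number of epochs now gives $O(K+\sqrt dQ)=O(\sqrt dQ)$ rounds and $O(M+\sqrt MQ)$ contacts. □

### A.4 PROOF OF LEMMA 2

*Proof.* Only the seed and exit links depend on the group. We can therefore write $F_j=F^\circ+H_j$, where $F^\circ$ does not depend on $j$ and
$$H_j=-\chi\sum_t\omega_t\,(s_{t,j}-e_{t,j}),\qquad e_{t,j}=\theta_j(Y)\Psi(B)\Phi(U_t),$$
$$\begin{aligned}s_{t,j}&=\Psi(U_{t-1})\big[\Phi(A+\alpha^2\psi(X_j))-\Phi(A)\big]\\&=\alpha^2\Psi(U_{t-1})\psi(X_j)\int_0^1\Phi'(A+\tau\alpha^2\psi(X_j))\,d\tau.\end{aligned}$$

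As a function of $(U_{t-1},A,X_j)$, the term $s_{t,j}$ and its first two derivatives are $O(\alpha^2)$. Passing to $\mathbf x$ multiplies each differentiation in $X_j$ by $1/\alpha$. The factor $\chi\omega_t$ and its first two derivatives are $O(1)$. Thus, for any unit vector $\mathbf q\in\mathbb R^d$,
$$\|\nabla^2(\chi\omega_ts_{t,j})\,\mathbf q\|=O\big(\alpha+|\langle\mathbf a_{t,j},\mathbf q\rangle|\big),$$
where we regard $\mathbf a_{t,j}$ as a vector in $\mathbb R^d$. Since $\beta$ is a constant,
$$\|\nabla^2(\chi\omega_te_{t,j})\,\mathbf q\|=O\big(\mathbf 1\{Y\in\operatorname{supp}\theta_j\}\big).$$

At any point, at most three stages contribute. For each stage, $\sum_j\langle\mathbf a_{t,j},\mathbf q\rangle^2\le1$, and at most one of the indicators is nonzero. Bounding the variance by the second moment and using $\pi_j\le2/G$, we get
$$\sum_j\pi_j\|\nabla^2(F_j-F)\,\mathbf q\|^2\le\sum_j\pi_j\|\nabla^2H_j\,\mathbf q\|^2=O(\alpha^2+1/G)=O(1/G).$$
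Integration along a segment and Jensen's inequality yield (1) with constant $O(1/\sqrt G)$.

For smoothness, each $\ell_{t,j}$ has bounded first and second derivatives in $(U_{t-1},U_t,A,B,X,Y)$, because the gates have disjoint supports. The linear map from $\mathbf x$ to these variables has norm at most $1/\alpha$. The links therefore contribute $O(G)$ to $\|\nabla^2F_j\|$. The terms containing $\Gamma$ contribute $O(T)$, since at most two are active and they vanish outside $0\le z\le T+1$. The first two terms of (3) contribute $O(1)$.

Finally, $F(\mathbf 0)\le0$. We also have $\gamma z(1-2\lambda_0(z))\ge-\gamma$ and $E_j\le2\gamma(T+1)+12\|\Phi\|_\infty$. Hence $F(\mathbf 0)-\inf F=O(T)$. □

### A.5 PROOF OF LEMMA 3

*Proof.* Let $E=\sum_j\pi_jE_j$ and $\ell_t=\sum_j\pi_j\ell_{t,j}$. For fixed $z$, the function $E(\cdot,z)$ involves at most four consecutive frames. We call these frames active. Their vectors are orthonormal.

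*Bounding $\mathbf x$.* Let $V$ be spanned by the active vectors $\mathbf u_s$ with $|U_s|\le9$ and the active vectors $\mathbf a_{s,i}$ with $|\langle\mathbf a_{s,i},\mathbf x\rangle|\le4\alpha$. Writing $\Pi$ for orthogonal projection, we have
$$\|\Pi_V\mathbf x\|^2\le4(81+16\alpha^2G)=328<19^2.$$
The derivative $\Gamma'(U_s)$ vanishes unless $U_s\in[8,9]$. The derivative $\partial_i\theta_j(X)$ vanishes unless $X_i\in[1,4]$. Hence the terms of $\nabla_{\mathbf x}E$ that come from differentiating $\Gamma$ or a gate $\theta_j(X)$ lie in $V$.

The remaining terms have total norm at most an absolute constant $C_2$. Indeed, differentiating $\alpha^2\psi(X_i)$ gives $O(\alpha)$, all other variables are scaled by constants, and at most one summand in each sum over gates is nonzero. The constant $C_2$ does not depend on $\rho$, so we may set $\rho=C_2+20$.

Since $E\ge0$ and $\chi$ is radially nonincreasing,
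$$\nabla_{\mathbf x}F=(1+\nu)\mathbf x-\chi\nabla_{\mathbf x}E\qquad\text{for some }\nu\ge0.$$
Projecting onto $V^\perp$ gives $1\ge\|\mathbf x\|-19-C_2$. Thus $\|\mathbf x\|\le\rho$. In particular, $\chi=1$ and $\nabla\chi=\mathbf 0$ at our point.

*Consecutive stages agree.* Suppose $z\in[t-1,t]$ with $1\le t\le T$, so that $\omega_t(z)=1$. Let $\mathbf e$ be one of $\mathbf a_t,\mathbf b_t,\mathbf u_t$, or $\mathbf u_{t-1}$ if $t\ge2$. Moving along $\mathbf e$ leaves all active gates unchanged. Every summand of $E$ is therefore nondecreasing along $\mathbf e$, and
$$\langle\mathbf e,\mathbf x\rangle\ge\langle\mathbf e,\nabla_{\mathbf x}E\rangle-1\ge-1.\tag{5}$$
We claim that
$$U_{t-1}\ge8\ \Longrightarrow\ A\ge9\ \Longrightarrow\ B\ge9\ \Longrightarrow\ U_t\ge9,\qquad U_t\ge8\ \Longrightarrow\ U_{t-1}\ge9.$$
These four implications use the seed, amplifier, exit and return links, in that order. The last one is immediate for $t=1$.

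In each case, the premise makes the link's factor $\Psi$ equal to $1$. If the conclusion failed, the coordinate in question would lie in $[-1,9)$ by (5). The argument of $\Phi$ would then lie in $[-2,10]$, where $\Phi'=30$. After averaging over groups, the link has weight $1$, except for the exit link, whose weight is $1-\sum_j\pi_j\theta_j(Y)\ge1/3$. Thus $\langle\mathbf e,\nabla_{\mathbf x}E\rangle\ge10$, and (5) makes the coordinate at least $9$, a contradiction.

It follows that $U_{t-1}$ and $U_t$ are either both below $8$ or both at least $9$. Hence
$$\Gamma(U_{t-1})=\Gamma(U_t)=g\qquad\text{for some }g\in\{0,1\}.$$

*The clock derivative.* Recall that $\Gamma(U_0)=1$ and that $\lambda_{t-1}+\lambda_t=1$ on $[t-1,t]$. Differentiating (3) gives
$$\partial_zF=\gamma(1-2g)-\sum_s\omega_s'(z)\ell_s(\mathbf x).$$
The same formula holds with $g=1$ when $z\le0$. It holds with $g=0$ when $z\ge T$ and $U_T\le8$. In all these cases,
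$$|\partial_zF|\ge\gamma-12\|S'\|_\infty\|\Phi\|_\infty=2,$$
which contradicts $\|\nabla F\|\le1$. The only remaining case is $z>T$ and $U_T>8$. □

### A.6 PROOF OF LEMMA 4

*Proof.* For stage $t$ and group $j$, let
$$\tilde{\mathbf a}=\mathbf a_t+\alpha\mathbf a_{t,j},\qquad\tilde{\mathbf b}=\mathbf b_t+\beta\mathbf b_{t,j}.$$
Then $\langle\tilde{\mathbf a},\mathbf x\rangle=A+\alpha^2X_j$ and $\langle\tilde{\mathbf b},\mathbf x\rangle=B+\beta^2Y_j$.

Define a surrogate $F_j^t$ by making three changes in (3). Delete the terms $\Gamma(U_s)$ for $s\ge t$. Delete $\ell_{s,j}$ for $s>t$. Replace $\ell_{t,j}$ with
$$\Psi(U_{t-1})\Phi(\langle\tilde{\mathbf a},\mathbf x\rangle)+\Psi(\langle\tilde{\mathbf a},\mathbf x\rangle)\Phi(\langle\tilde{\mathbf b},\mathbf x\rangle).\tag{6}$$
The surrogate depends only on frames $1,\dots,t-1$ and on $\tilde{\mathbf a},\tilde{\mathbf b}$.

Let $\mathcal H_{t,j}$ consist of all vectors of frames $s>t$, together with the unit vectors
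$$\frac{\mathbf a_{t,j}-\alpha\mathbf a_t}{\sqrt{1+\alpha^2}},\qquad\frac{\mathbf b_{t,j}-\beta\mathbf b_t}{\sqrt{1+\beta^2}},\qquad\mathbf u_t,\qquad\mathbf a_{t,i},\ \mathbf b_{t,i}\quad(i\ne j).$$
Call $(\mathbf x,z)$ *safe* for $(t,j)$ if $\|\mathbf x\|>\rho+1$, or if $|\langle\mathbf e,\mathbf x\rangle|<\alpha/2$ for all $\mathbf e\in\mathcal H_{t,j}$. The safe set is open.

*On the safe set, $F_j=F_j^t$.* If $\|\mathbf x\|>\rho+1$, this holds because $\chi=0$. Otherwise, the coordinates of stage $t$ satisfy
$$|X_j-A|<1,\qquad|Y_j-B|<1,\qquad|U_t|<1,\qquad|X_i|,|Y_i|<1\quad(i\ne j).$$
In all later stages, the coordinates $A$, $B$ and $U_s$ have absolute value below $1$. All deleted terms therefore vanish, and so does the return link of stage $t$. Moreover, $\theta_j(X)=S(X_j-3)$, $\theta_j(Y)=S(Y_j-3)$, and the other gates of stage $t$ are zero.

We next remove the clipping function $\psi$. If $|s-s'|<1$ and $\mu\ge0$, then
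$$\Phi(s+\mu\psi(s'))=\Phi(s+\mu s'),\qquad\Psi(s+\mu\psi(s'))=\Psi(s+\mu s').\tag{7}$$
For $|s'|\le13$ the arguments coincide. Otherwise both exceed $12$ or both are below $-12$, where $\Phi$ and $\Psi$ are constant.

It remains to check three links.

- **Seed.** By (7), it equals the first term of (6).
- **Amplifier.** If $A\ge5$, then $X_j>4$ and $\theta_j(X)=1$. By (7), the link equals the second term of (6). If $A<5$, the arguments of $\Psi$ in both expressions are below $7$, so both vanish.
- **Exit.** If $B\ge5$, then $\theta_j(Y)=1$. If $B<5$, then $\Psi(B)=0$. The link vanishes in either case.

Since the safe set is open, the gradients also agree on it.

*All queries are likely to be safe.* Fix the method's seed. Consider a surrogate run in which group $j$ receives answers from $F_j^t$ during round $t$. If necessary, extend the method arbitrarily to these answers, subject to its budget.

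In this run, the history after round $t-1$ is determined by frames $1,\dots,t-1$. A query by group $j$ in round $t$ is determined by those frames and by $\tilde{\mathbf a},\tilde{\mathbf b}$.

Condition on this information. Rotating frame $t$ by fixed angles in the planes of $(\mathbf a_t,\mathbf a_{t,j})$ and $(\mathbf b_t,\mathbf b_{t,j})$ preserves its distribution. Hence each stage-$t$ vector of $\mathcal H_{t,j}$ is uniform on the unit sphere of the part of its block orthogonal to $\tilde{\mathbf a},\tilde{\mathbf b}$. Each vector of a later frame is uniform on the unit sphere of its block.

For a uniform unit vector $\mathbf e$ in a $k$-dimensional subspace and a fixed $\mathbf x\ne\mathbf 0$, the spherical cap bound (Ball, 1997, Lemma 2.2) gives
$$\Pr\big(|\langle\mathbf e,\mathbf x\rangle|\ge\tau\|\mathbf x\|\big)\le2e^{-k\tau^2/2}.$$
For a query with $\|\mathbf x\|\le\rho+1$, a given vector of $\mathcal H_{t,j}$ thus violates safety with probability at most
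$$q\stackrel{\text{def}}{=}2\exp\Big(-\frac{D-2}{128\,G(\rho+1)^2}\Big).$$

There are at most $NT$ queries, and $|\mathcal H_{t,j}|\le T(2G+3)$. The output of the surrogate run is independent of frame $T$. It therefore satisfies both $\|\mathbf x\|\le\rho$ and $U_T>8$ with probability at most $q$. The probability that some query is unsafe, or that the output satisfies these two conditions, is at most
$$\big(NT^2(2G+3)+1\big)\,q.$$
For sufficiently large $C_1$, this is at most $1/10$, and also $D\ge2G+3$.

If all queries of the surrogate run are safe, induction over the queries shows that it coincides with the actual run. Averaging over the seed completes the proof. □

### A.7 PROOF OF THEOREM 3

*Proof.* Set
$$T=\Big\lfloor\frac{\sqrt G\,Q}{C_0^2}\Big\rfloor,\qquad H=\frac{\sqrt G\,\delta}{C_0}.$$
For $C\ge C_0^2$, we have $T\ge1$ and $\sqrt GQ/(2C_0^2)\le T\le\sqrt GQ$. Give each client $m$ in group $j$ the function
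$$f_m(\mathbf w)=\frac{\varepsilon^2}{H}F_j\Big(\frac H\varepsilon\mathbf w\Big).$$

By Lemma 2, the heterogeneity is at most $HC_0/\sqrt G=\delta$. The initial gap is at most $\varepsilon^2C_0T/H\le\Delta$. The smoothness constant is at most
$$HC_0(T+G)=\sqrt G\,(T+G)\,\delta\le G(Q+\sqrt G)\,\delta\le L.$$
Both assumptions therefore hold for every choice of frames.

We have $\nabla f(\mathbf w)=\varepsilon\nabla F(H\mathbf w/\varepsilon)$. A method for $f$ thus gives a method for finding a point with $\|\nabla F\|\le1$, with the same rounds and budget. Since $\log(GNT)\le2\log(GNQ)$, Lemma 4 applies when $C\ge2C_1$.

By Lemmas 3 and 4, a method with fewer than $T$ rounds succeeds with probability at most $1/10$, averaged over the frames. The same bound holds for some fixed choice of frames. Take $c=1/(2C_0^2)$. □

### A.8 PROOF OF COROLLARY 1

*Proof.* Let $C\ge1$ be the constant of Theorem 3, and set $C'=6C$. For the lower bound, choose
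$$G=\min\Big\{M,\Big\lfloor\frac d{3C\log N}\Big\rfloor\Big\}.$$
Then $2\le G\le\min\{M,d\}$ and $G=\Theta(\min\{M,d/\log N\})$. Since $G\le N$ and $Q\le L/\delta\le N$, we have
$$CG\log(GNQ)\le3CG\log N\le d.$$
Also, $G(Q+\sqrt G)\le2G^{3/2}Q\le L/\delta$. Theorem 3 gives $R_*\ge c\sqrt G\,Q$.

For the upper bound, apply Theorem 1 with $\kappa=\frac14\log N\le d$. Then $J=\lceil4\sqrt N\rceil\le5\sqrt N$, and the number of calls per round is at most
$$5\sqrt N\,(M+L/\delta)\le N.$$
This gives $R_*=O(Q\sqrt{d/\log N})$. The noiseless choice in Theorem 1 also fits the budget and gives $R_*=O(\sqrt M\,Q)$. Taking the better of the two finishes the proof. □
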